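\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\bf The Necessity of a Variable Order in Cholesky-Type\\[3pt]
Modeling of Precision Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The modified Cholesky decomposition replaces positive definiteness by sign
constraints, does not depend on the units of measurement, and gives a concave
Gaussian log-likelihood in suitable coordinates. Its drawback is that it needs
an order of the variables. We prove that this drawback cannot be removed. If a
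parametrization of precision matrices is unit-free, has a concave
log-likelihood, and treats $k\ge3$ of the variables symmetrically, then its
parameter set cannot be described by linear matrix inequalities of size less
than $k$. The bound is sharp, and neither smoothness nor identifiability is
assumed. We also prove that a unit-free concave parametrization with
unconstrained dependence parameters must be the modified Cholesky decomposition
in some order. Two variables are an exception to the first result: for them we
construct an order-free parametrization with all three properties. In every
dimension we give unconstrained order-free parametrizations that lose only unit
invariance or only concavity. The results are applied to covariance regression,
where concavity is shown to be equivalent to uniqueness of the maximum
likelihood estimate.
\end{abstract}

\section{Introduction}

Models for a precision matrix are used in longitudinal analysis, classification
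and portfolio selection. The main obstacle in building them is that the matrix
must be positive definite. Averaging, thresholding and regression on covariates
all become simpler if the matrix is first written in terms of parameters that
are free of this constraint.

Let $X=(X_1,\ldots,X_p)'$ be normal with mean zero, covariance matrix
$\Sigma=(\sigma_{ij})$ and precision matrix $\Omega=(\omega_{ij})=\Sigma^{-1}$.
The modified Cholesky decomposition (MCD) of Pourahmadi (1999) \cite{Pou99}
expresses $\Omega$ through the regressions of each variable on its
predecessors. The regression coefficients are unconstrained, and a change of
units only rescales them. In suitable coordinates the log-likelihood is also
concave. Yu and Bien (2017) \cite{Yu} used this concavity for sparse
estimation, and Barratt and Boyd (2021) \cite{Barratt} used it for covariance
regression.

The MCD requires an order of the variables, and much work has tried to dispense
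with it. Wagaman and Levina (2009) \cite{Wagaman} and Rajaratnam and Salzman
(2013) \cite{Raj} chose an order from the data. Kang and Deng (2017)
\cite{Kang} averaged the Cholesky factors over random orders, and Cao and Zhang
(2019) \cite{Cao} developed a Bayesian permutation method. Barratt and Boyd
\cite{Barratt} left the choice of order open and suggested combining several
fits.

Another line of work looks for a different parametrization. Anderson (1973)
\cite{Anderson} used linear models, which retain the constraint. Chiu, Leonard
and Tsui (1996) \cite{Chiu} used the matrix logarithm, and Joe (2006)
\cite{Joe} used ordered partial correlations. Archakov and Hansen (2021)
\cite{Archakov} obtained an unconstrained, order-invariant parametrization from
the logarithm of the correlation matrix; see Hansen and Tong (2026)
\cite{Hansen} for a recent alternative. Zwiernik (2023) \cite{Zwiernik} studied
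general links given by gradients of convex functions. The review of Pourahmadi
(2011) \cite{Pou11} describes the search for an unconstrained and interpretable
parametrization as an open problem, and the order as the cost of the Cholesky
solution. These works construct particular parametrizations. To our knowledge,
it was not known whether that cost is necessary.

In this work we show that it is necessary as soon as $p\ge3$. A parametrization
that is order-free, unit-free and concave cannot have its constraint written
with matrix inequalities smaller than the original one, $\Omega\succ0$
(Theorem~\ref{thm:main}). Moreover, a unit-free concave parametrization with
unconstrained dependence parameters determines an order of the variables, and
it is the MCD in that order (Theorem~\ref{thm:chol}). Neither an order nor a
regression structure appears in the assumptions. Both theorems allow any finite
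number of redundant parameters, such as one Cholesky factor for each order.

Section~\ref{sec:mcd} recalls the MCD and examines order averaging.
Section~\ref{sec:links} states the requirements and constructs three order-free
parametrizations. The main theorems are in Section~\ref{sec:theory}, and
Section~\ref{sec:app} applies them to covariance regression.
Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Revisit of Cholesky Factors and Order Averaging}\label{sec:mcd}

For an order $\pi$, regress each $X_i$ on its predecessors. Let $\phi^\pi_{ij}$
be the coefficient of $X_j$, taken to be zero unless $j$ precedes $i$, and let
$d_{\pi i}^2$ be the residual variance. With $T_\pi=I-(\phi_{ij}^\pi)$ and
$D_\pi=\diag(d_{\pi i}^2)$, both indexed by the original labels,
\[
\Omega=T_\pi'D_\pi^{-1}T_\pi=W'W,\qquad W=D_\pi^{-1/2}T_\pi .
\]
The only constraints on the triangular matrix $W$ are $w_{ii}>0$. Up to a
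constant, twice the log-likelihood of an observation $x$ is
$2\sum_i\log w_{ii}-\|Wx\|^2$, which is concave in $W$.

The estimator of Kang and Deng \cite{Kang} is built from the averages
$\bar T=E_\pi T_\pi$ and $\bar D=E_\pi D_\pi$ over uniformly random orders.
Expanding the right side below shows that
\[
\Omega-\bar T'\bar D^{-1}\bar T=E_\pi\,[\,U_\pi'D_\pi U_\pi\,],\qquad
U_\pi=D_\pi^{-1}T_\pi-\bar D^{-1}\bar T .
\]
This vanishes only if $D_\pi^{-1}T_\pi$ is the same for every order. Comparing
an order with its reverse, $\Omega$ must then be diagonal. For example, two
standardized variables with correlation $\rho$ give
\[
\bar T'\bar D^{-1}\bar T=\frac1{1-\rho^2/2}
\begin{pmatrix}1+\rho^2/4&-\rho\\-\rho&1+\rho^2/4\end{pmatrix},
\qquad
\Omega=\frac1{1-\rho^2}\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}.
\]
With two random orders and no penalty or threshold, the estimator converges to
the first matrix whenever the two orders differ. Hence the consistency theorem
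of \cite{Kang} does not hold as stated; its proof treats the population factors
of all orders as one matrix. This raises the question of whether any other
construction removes the order and keeps the advantages of $W$.

\section{The Proposed Order-Free Links}\label{sec:links}

Let $\PD$ be the set of positive definite $p\times p$ matrices. A \emph{link}
is a map $\theta\mapsto\Omega(\theta)$ from an open convex subset $\Theta$ of a
finite-dimensional real space onto $\PD$. It need not be smooth or one-to-one.
Write
\[
q_x(\theta)=x'\Omega(\theta)x,\qquad \lambda(\theta)=\log\det\Omega(\theta).
\]
The link is \emph{concave} if $\lambda-q_x$ is concave for every observation
$x\in\R^p$. Rescaling $x$ shows that this holds exactly when every $q_x$ is
convex and $\lambda$ is concave.

A linear transformation of the data replaces $\Omega$ by $G\Omega G'$ for an
invertible $G$. The link \emph{respects} $G$ if there is an affine map
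$A:\Theta\to\Theta$ with
\[
\Omega(A\theta)=G\,\Omega(\theta)\,G'\qquad\text{for all }\theta\in\Theta .
\]
A linear model $\theta=\beta_0+t\beta_1$ in a covariate $t$ then remains a
linear model after the data are transformed. For a one-to-one link the
condition is also necessary for this. The link is \emph{unit-free} if it
respects all invertible diagonal matrices, including sign changes. It is
\emph{order-free} if it respects all permutation matrices.

We consider three links. The \emph{shift link} has as parameters a symmetric
matrix $H$ with $\tr H=0$ and a number $t$:
\begin{equation}\label{eq:shift}
\Omega=H+\eta I,\quad\text{where $\eta$ is determined by $\Omega\succ0$ and
$\log\det\Omega=t$.}
\end{equation}
The \emph{averaged link} changes what is averaged in Section~\ref{sec:mcd}. Its
parameters are the log-variances $\log\sigma_{ii}$ and
\begin{equation}\label{eq:avg}
\bar\phi_{ij}=E_\pi\big[\phi_{ij}^\pi/d_{\pi i}^2\big],\qquad i>j,
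\end{equation}
computed from the standardized variables. The \emph{bivariate link}, for $p=2$,
is
\begin{equation}\label{eq:biv}
\Omega=\begin{pmatrix}ae^{y/a}&b\\ b&ae^{-y/a}\end{pmatrix},
\qquad a+b>0,\quad a-b>0,\quad y\in\R .
\end{equation}

\begin{proposition}\label{prop:links}
Each of these is a one-to-one, order-free link. The shift link is concave and
unconstrained. The averaged link is unit-free and unconstrained, and
$\bar\phi_{ij}=\bar\phi_{ji}$. The bivariate link is concave and unit-free.
\end{proposition}

Thus the order averages \eqref{eq:avg} can be thresholded or modeled freely,
and any values correspond to exactly one correlation matrix. The proof for this
link is the convex duality argument used for mixed parametrizations in
\cite{Zwiernik}. Table~\ref{tab} shows that any three of the four desirable
properties can be had in every dimension, and all four when $p=2$.

\begin{table}[h]
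\centering
\caption{Properties of five links.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
Link & Concave & Unit-free & Order-free & At most linear constraints\\
\midrule
$\Omega$ itself     & yes & yes & yes & no\\
Cholesky factor $W$ & yes & yes & no  & yes\\
Shift               & yes & no  & yes & yes\\
Averaged            & no  & yes & yes & yes\\
Bivariate ($p=2$)   & yes & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Impossibility and Uniqueness Properties}\label{sec:theory}

We measure a constraint by the size of the linear matrix inequalities needed to
write it. Say that $\Theta$ has a \emph{description of size $L$} if it is the
interior of a set
\begin{equation}\label{eq:lmi}
\{\theta:\ \text{there is $y$ with }M_1(\theta,y)\succeq0,\ldots,
M_N(\theta,y)\succeq0\},
\end{equation}
where each $M_\tau$ is an affine function with values in the symmetric matrices
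of size at most $L$. The number $N$ and the dimension of $y$ are arbitrary.
Size one corresponds to linear inequalities, and size two to second-order cone
constraints.

\begin{theorem}\label{thm:main}
Suppose that a concave, unit-free link respects all permutations of some
$k\ge3$ of the variables. Then its parameter set has no description of size
less than $k$. In particular, a concave, unit-free, order-free link whose
parameter set is given by finitely many linear inequalities exists if and only
if $p\le2$.
\end{theorem}

The bound is attained for every $3\le k\le p$. With $B=\{1,\ldots,k\}$, take
the block Cholesky link
\[
x'\Omega x=x_B'\Lambda x_B+\sum_{i>k}\Big(\sum_{j\le i}w_{ij}x_j\Big)^2,
\qquad \Lambda\succ0,\quad w_{ii}>0,
\]
for which $\lambda=\log\det\Lambda+2\sum_{i>k}\log w_{ii}$. For the identity
link, the lower bound is due to Fawzi (2019) \cite{Fawzi} when $p=3$ and to
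Averkov (2019) \cite{Averkov} in general. Theorem~\ref{thm:main} shows that it
survives every nonlinear change of parameters that keeps concavity and the
symmetries.

To state the second theorem, we separate scale parameters from dependence
parameters.

\begin{lemma}\label{lem:reduce}
Every concave link is the composition of a linear projection and a concave link
that is a $C^1$ diffeomorphism onto $\PD$. This \emph{reduced link} respects
every matrix that the original link respects. If it is unit-free, it has affine
coordinates $(a,b)$, with $a\in\R^p$ and one coordinate $b_{ij}=b_{ji}$ for
each pair $i\ne j$, such that a sign change $\diag(s_1,\ldots,s_p)$ fixes $a$
and multiplies $b_{ij}$ by $s_is_j$. The matrix $\Omega(a,b)$ is diagonal
exactly when $b=0$.
\end{lemma}

Let $\Theta_0$ be the set of $a$ for which $(a,0)$ is a parameter value. We say
that the \emph{dependence parameters are free} if the reduced parameter set is
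$\Theta_0\times\R^{p(p-1)/2}$. This holds, in particular, if the original link
is unconstrained.

\begin{theorem}\label{thm:chol}
Let $p\ge2$, and consider a concave, unit-free link with free dependence
parameters. After a relabeling of the variables and an affine change of
parameters, the reduced link is
\begin{equation}\label{eq:chol}
x'\Omega(\nu,b)x=\delta_1(\nu)x_1^2+\sum_{i=2}^p\delta_i(\nu)
\Big(x_i+\sum_{j<i}\frac{b_{ij}}{\nu_i}x_j\Big)^2,
\qquad \nu_2,\ldots,\nu_p>0,
\end{equation}
where
\begin{itemize}
\item[(i)] $(\log\delta_1,\ldots,\log\delta_p)$ is an invertible linear
function either of $(\log\nu_1,\ldots,\log\nu_p)$ with $\nu_1>0$, or of
$(\nu_1,\log\nu_2,\ldots,\log\nu_p)$ with $\nu_1\in\R$;
\item[(ii)] $\delta_1$ is convex, $\nu_i^2/\delta_i$ is concave for $i\ge2$,
and $\sum_i\log\delta_i$ is concave.
\end{itemize}
Conversely, every map \eqref{eq:chol} satisfying (i) and (ii) is such a link.
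\end{theorem}

Formula \eqref{eq:chol} is the MCD with $\phi_{ij}=-b_{ij}/\nu_i$ and
$d_i^2=1/\delta_i$. The choice $\delta_i=\nu_i^2$ gives the factor $W$, and
$\delta_i=\nu_i$ gives the natural parameters of the regressions. The only
freedom lies in the order and in how the residual variances are encoded. In
particular, at least $p-1$ sign constraints always remain.

\section{Application to Covariance Regression}\label{sec:app}

Concavity is also a statistical requirement. Consider three groups of
observations with covariate values $t=-1,0,1$ and precision matrices
$\Omega(\beta_0+t\beta_1)$, where $\beta_0\pm\beta_1\in\Theta$. Call the data
\emph{regular} if each group has a nonsingular sample covariance matrix.

\begin{proposition}\label{prop:mle}
Let the link be a homeomorphism onto $\PD$. The maximum likelihood estimate of
$(\beta_0,\beta_1)$ exists for all regular data. It is unique for all regular
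data if and only if the link is concave.
\end{proposition}

Together with the two theorems, this gives the following conclusion.

\begin{corollary}
Let a unit-free link be a homeomorphism onto $\PD$. Suppose either that $p\ge2$
and the link is unconstrained, or that $p\ge3$, the link is order-free, and
$\Theta$ has a description of size less than $p$. Then some regular data set
has more than one maximum likelihood estimate.
\end{corollary}

The first case covers log-variances combined with the parameters of
\cite{Archakov}, with Fisher-transformed partial autocorrelations, or with
\eqref{eq:avg}. The data sets constructed in the proof are symmetric, so the
corollary rules out a general guarantee without saying how often difficulties
occur.

\section{Discussion}\label{sec:disc}

We have shown that the variable order is forced by the other properties of the
MCD. For three or more unordered variables, a model must keep a semidefinite
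constraint of full size (if its constraint has the form \eqref{eq:lmi} at all),
fix the units, or give up concavity. When the variables share a natural unit,
the shift link gives an unconstrained concave likelihood. When they do not, the
averaged link gives unconstrained parameters with a regression meaning.

The theorems concern fixed links onto all of $\PD$ and the Gaussian likelihood.
They do not exclude submodels, other convex losses such as those of
\cite{Zwiernik}, or links chosen from the data, for instance by standardizing
first. We have also not classified the concave, unit-free links whose
dependence parameters obey linear inequalities, of which \eqref{eq:biv} is an
example.

\section{Appendix}

We use two standard facts. Minimizing a convex function over some of its
arguments gives a convex function of the others. Also,
\begin{itemize}
\item[(R)] a convex function on an open convex set that is bounded above on a
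ray is nonincreasing along every parallel ray. If it is bounded above on a
line, it is constant along every parallel line.
\end{itemize}
To see (R), write $\theta'+tv$ as the limit of
$(1-\epsilon)\theta'+\epsilon(\theta+tv/\epsilon)$ as $\epsilon\downarrow0$.
The coordinate vectors of $\R^p$ are denoted by $\e_i$.

\begin{proof}[\bf Proof of Lemma \ref{lem:reduce}]
The $q_x$ are convex, so $\Omega$ is locally Lipschitz. Work in a compact
convex subset of $\Theta$, with $C$ denoting constants that depend on it. Put
\[
M=\tfrac12\{\Omega(\theta+v)+\Omega(\theta-v)\},\quad
E=\tfrac12\{\Omega(\theta+v)-\Omega(\theta-v)\},\quad
\Delta=M-\Omega(\theta)\succeq0 .
\]
Concavity of $\log\det$ and of $\lambda$ gives
\[
\log\det M-\tr(M^{-1}\Delta)\ge\lambda(\theta)
\ge\tfrac12\log\det(M+E)+\tfrac12\log\det(M-E)\ge\log\det M-C\|E\|^2 .
\]
Hence $\|\Delta\|\le C\|E\|^2\le C\|v\|^2$. A convex function with second
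differences of order $\|v\|^2$ has a locally Lipschitz gradient, so $d\Omega$
is locally Lipschitz.

At almost every point $d\Omega$ is differentiable, and there
$\|\partial_v^2\Omega\|\le C\|\partial_v\Omega\|^2$ for all $v$. The
Cauchy--Schwarz inequality for the Hessian of $q_x$ then gives
$\|\partial_u\partial_v\Omega\|\le C\|u\|\,\|\partial_v\Omega\|$. So for fixed
$v$, the function $\log(\|\partial_v\Omega\|+\epsilon)$ is locally Lipschitz,
uniformly in $\epsilon>0$. The zero set of $\partial_v\Omega$ is therefore open
and closed, and $K=\ker d\Omega$ does not depend on $\theta$.

It follows that $\Omega$ factors through $\Theta/K$, where it is a concave link
and a $C^1$ immersion. Suppose it takes the same value $\Omega_0$ at two points
of $\Theta/K$. On the segment between them, $\Omega\preceq\Omega_0$ and
$\det\Omega\ge\det\Omega_0$. Thus $\Omega$ is constant there, and the points
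coincide. A bijective $C^1$ immersion onto $\PD$ is a diffeomorphism.

Differentiating $\Omega(A\theta)=G\Omega(\theta)G'$ shows that the linear part
of $A$ maps $K$ into $K$. So $A$ descends to $\Theta/K$, where it is determined
by $G$ and depends continuously and multiplicatively on $G$. Place the origin
at the point with $\Omega=I$, and identify the parameter space with the
symmetric matrices through $d\Omega$ at that point. A respected orthogonal
matrix then acts by $\theta\mapsto G\theta G'$. Let $a$ and $b$ be the diagonal
and off-diagonal entries of $\theta$. Both $b=0$ and diagonality of $\Omega$
mean that $\theta$ is fixed by all sign changes.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:chol}, the link is reduced,
concave and unit-free, with the coordinates just constructed. Write
$\Omega(a,0)=\diag(\delta_i(a))$ and $\delta_i=e^{2z_i}$. Averaging over sign
changes shows that $(a,b)\in\Theta$ implies $a\in\Theta_0$ and
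\begin{equation}\label{eq:jensen}
\omega_{ii}(a,b)\ge\delta_i(a),\qquad \lambda(a,b)\le\lambda(a,0).
\end{equation}

Let $A_z$ be the affine map attached to $e^Z$, where $Z=\diag(z)$. These maps
form a continuous group, so they depend analytically on $z$. Consequently
$a\mapsto z(a)$ is an analytic diffeomorphism from $\Theta_0$ onto $\R^p$. Call
a function on $\Theta_0$ a \emph{character} if it is the exponential of a real
linear function of $z(a)$. Since $A_z$ commutes with sign changes, it acts on
$a$ and on each $b_{ij}$ separately. So there are characters $m_{ij}$ such that
\begin{equation}\label{eq:equiv}
A_z(0,b)=\big(a,(m_{ij}(a)b_{ij})\big),\qquad
\Omega(A_z(0,b))=e^Z\Omega(0,b)e^Z,\qquad z=z(a).
\end{equation}

\begin{lemma}\label{lem:orthant}
There are finitely many nonconstant characters that are affine in $a$, say
$\nu_1,\ldots,\nu_r$. Their logarithms are linearly independent, the affine map
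$\nu:\R^p\to\R^r$ is onto, and $\Theta_0=\{a:\nu_1(a)>0,\ldots,\nu_r(a)>0\}$.
\end{lemma}

\begin{proof}[\bf Proof]
The $A_z$ act as commuting operators on the complex affine functions of $a$.
Each joint eigenvalue has the form $e^{\psi(z)}$ with $\psi$ linear, and has a
joint eigenfunction, which must be a multiple of $e^{\psi(z(a))}$. The range of
$e^{\psi(z(a))}$ on $\Theta_0$ is convex, contains $1$ and omits $0$. It thus
contains no negative number, so $\psi$ is real. Hence the joint eigenvalues are
exactly the affine characters $1,\nu_1,\ldots,\nu_r$. Distinct characters are
linearly independent, so $\nu$ is onto. Then $\nu(\Theta_0)$ is open, and the
$\log\nu_l$ are linearly independent.

Let $J(a)$ be the Jacobian determinant of $z\mapsto A_za$ at $z=0$. It is a
polynomial in $a$ with $J(0)\ne0$. By commutativity, $J(A_z0)/J(0)$ is the
determinant of the linear part of $A_z$, which is a product of joint
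eigenvalues. Therefore $J=J(0)\prod_l\nu_l^{n_l}$ for integers $n_l\ge1$, on
$\Theta_0$ and hence on $\R^p$. So every orbit in the connected invariant set
$\{\nu_1>0,\ldots,\nu_r>0\}$ is open, and this set is the single orbit
$\Theta_0$.
\end{proof}

For a set $B$ of indices, let $J_B$ be the vector $b$ with $b_{ij}=1$ for
distinct $i,j\in B$ and $b_{ij}=0$ otherwise. Fix a pair $\{i,j\}$ and put
$F(u)=\Omega(0,uJ_{\{i,j\}})$. Sign changes show that $F$ is defined on a
symmetric interval and that its off-diagonal entries vanish except at $(i,j)$
and $(j,i)$. Its diagonal entries $f_l$ are even and convex. By
\eqref{eq:jensen}, $f_l\ge1$ and $\det F\le1$. The next lemma is where an order
first appears.

\begin{lemma}\label{lem:pair}
If $F$ is defined on all of $\R$, then $F_{ij}(u)=u$ and exactly one of
$f_i,f_j$ is constant. In particular, the link does not respect the
transposition of $i$ and $j$.
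\end{lemma}

\begin{proof}[\bf Proof]
Take $a$ so close to $0$ that $2a\in\Theta_0$ and $m=m_{ij}(a)\le3/2$. In the
coordinates $(a,b_{ij})$, the point $(a,mu)$ is the midpoint of $(0,2mu)$ and
$(2a,0)$, and $2mu$ lies between $0$ and $3u$. Convexity and \eqref{eq:equiv}
give
\[
e^ZF(u)e^Z\preceq F(3u)+CI ,
\]
with $C$ independent of $u$. Add this inequality for $z=0$ and for
$z=\epsilon\e_i$ with a small $\epsilon>0$. With $c=e^\epsilon$, the $\{i,j\}$
block on the left has diagonal entries $(1+c^2)f_i$ and $2f_j$, and its
correlation is at most $(1+c)/\sqrt{2(1+c^2)}<1$ in absolute value. Its
smallest eigenvalue is therefore at least a positive constant times
$\min(f_i,f_j)$.

If neither $f_i$ nor $f_j$ were constant, both would tend to infinity. So would
$\det F(3u)$, contradicting $\det F\le1$. Say $f_i\equiv1$. Then
$t^2+2tF_{ij}+f_j$ is convex in $u$ for every real $t$, so $F_{ij}$ is affine.
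Our coordinates give $F_{ij}(u)=u$, and then $f_j(u)>u^2$ is not constant. A
respected transposition would force $f_i=f_j$.
\end{proof}

The next lemma is a variant of the arguments of Fawzi \cite{Fawzi}, Averkov
\cite{Averkov} and Saunderson (2020) \cite{Saunderson}.

\begin{lemma}\label{lem:lmi}
Let a nonempty open convex set $U$ have a description of size $L$. Let
$\theta_1,\theta_2,\ldots$ be points of its closure such that no supporting
hyperplane contains $\theta_s$ for infinitely many $s$. Then the average of
some $L$ of these points lies in $U$.
\end{lemma}

\begin{proof}[\bf Proof]
The closure of a set \eqref{eq:lmi} is again of that form with the same $L$
(see \cite{Scheiderer}). Indeed, restrict to the affine hull of the feasible
pairs $(\theta,y)$ and compress each $M_\tau$ to the span of its feasible
ranges. The system is then strictly feasible, so semidefinite duality writes
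the polar set in the form \eqref{eq:lmi} with the same $L$. With the origin
placed in $U$, the closure is the bipolar.

We may thus choose feasible pairs $(\theta_s,y_s)$. Let $V_\tau(s)$ be the
range of $M_\tau(\theta_s,y_s)$. Pass to a subsequence that minimizes
$\sum_\tau\dim V_\tau$, where $V_\tau=\sum_sV_\tau(s)$. A proper subspace of
$V_\tau$ then contains $V_\tau(s)$ for only finitely many $s$. So we can choose
$s_1,\ldots,s_L$ in turn such that, for every $\tau$, each choice enlarges the
span of the chosen ranges unless that span is already $V_\tau$.

At the average $(\bar\theta,\bar y)$ of the chosen pairs, $M_\tau$ has range
$V_\tau$ for every $\tau$. Hence, for each $s$ in the subsequence,
$(1+\epsilon)(\bar\theta,\bar y)-\epsilon(\theta_s,y_s)$ is feasible for small
$\epsilon>0$. A supporting hyperplane through $\bar\theta$ would therefore
contain all these $\theta_s$. So there is none, and $\bar\theta\in U$.
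\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
A description of size $L$ passes to linear images and to nonempty sections by
subspaces. We may therefore assume that the link is reduced. Let it respect the
permutations of $B=\{1,\ldots,k\}$, and let $\Theta_B$ be the section of
$\Theta$ on which $b_{ij}=0$ unless $i,j\in B$. Suppose that $\Theta_B$ has a
description of size $L<k$.

\emph{Step 1: a degenerate boundary point.}
Let $B'\subseteq B$ have $k'\ge2$ elements. We claim that there is a convergent
sequence $u_n$ with $(0,u_nJ_{B'})\in\Theta$ and
\begin{equation}\label{eq:degenerate}
q_x(0,u_nJ_{B'})\to0\quad\text{whenever $x$ is supported on $B'$ and
$\textstyle\sum_ix_i=0$.}
\end{equation}
Let $R_\rho$ be the equicorrelation matrix on $B'$, with $0<\rho<1$. The
parameter of $R_\rho\oplus I$ is fixed by the permutations of $B'$ and by sign
changes outside $B'$. So it has the form $(a,cJ_{B'})$ with $z(a)$ constant on
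$B'$. Applying $A_{-z(a)}$ gives a point $(0,uJ_{B'})$ at which $\Omega$ is the
direct sum of $fR_\rho$, for some $f>0$, and a diagonal matrix. By
\eqref{eq:jensen}, $\det(fR_\rho)\le1$, and hence
$\{f(1-\rho)\}^{k'}\le1-\rho$. For $x$ as in \eqref{eq:degenerate},
$q_x=f(1-\rho)\|x\|^2$, which tends to zero as $\rho\to1$.

For distinct $i,j\in B'$, averaging over the sign changes with $s_i=s_j$ shows
that $(0,uJ_{\{i,j\}})\in\Theta$. So $u$ stays bounded by
Lemma~\ref{lem:pair}, and the claim follows by taking a subsequence.

\emph{Step 2: the characters $m_{ij}$, $i,j\in B$, are affine.}
Take $B'=B$, let $\theta_*=(0,u_*J_B)$ be the limit point, and consider its
orbit $O=\{A_z\theta_*:z\in\R^p\}$. Given $z^{(1)},\ldots,z^{(L)}$, there is a
nonzero $x$ supported on $B$ with $\sum_ix_i\exp(z_i^{(s)})=0$ for every $s$,
because $L<k$. By \eqref{eq:equiv}, \eqref{eq:degenerate} and convexity, $q_x$
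tends to zero at the average of the points $A_{z^{(s)}}(0,u_nJ_B)$. Hence no
average of $L$ points of $O$ lies in $\Theta_B$.

By analyticity, a proper affine subspace of the affine hull of $O$ contains
$A_z\theta_*$ only for a null set of $z$. We can therefore choose points of $O$
in turn, each outside every such subspace spanned by earlier points. Every
subsequence then spans the affine hull of $O$. Lemma~\ref{lem:lmi} now implies
that $O$ lies in a supporting hyperplane of $\Theta_B$.

Thus some affine function is positive on $\Theta_B$ and zero on $O$. After
averaging over the permutations of $B$, it has the form
$g(a)+c\sum_{i<j\le k}b_{ij}$, with $g>0$ on $\Theta_0$. Its vanishing on $O$
says that $g=-cu_*\sum_{i<j\le k}m_{ij}$. The space of affine functions of $a$
is invariant under translation of $z$. Since it contains this sum of
characters, it contains each of them.

\emph{Step 3: the ratios $e^{z_i-z_j}$ are ratios of affine functions.}
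By Step 2, the map $a\mapsto A_{z(a)}(0,u_nJ_B)$ is affine. So
$x'e^{Z_B}R_\rho e^{Z_B}x$ is convex in $a$ for all $x\in\R^k$, along a
sequence $\rho\to1$. In the limit, with $w_i=e^{z_i}$,
\begin{equation}\label{eq:rankone}
\Big(\sum_{i\in B}x_iw_i(a)\Big)^2\ \text{ is convex on $\Theta_0$ for every
$x\in\R^k$.}
\end{equation}
Differentiate along a line through $a=0$ on which $z$ has initial velocity
$\zeta$. The first derivative of $w_i$ is $\zeta_i$, and its second derivative
is a quadratic form $P_i(\zeta)$. With $P=(P_i)_{i\in B}$, \eqref{eq:rankone}
gives
\[
(x'\zeta_B)^2+(x'\mathbf 1)(x'P)\ge0\qquad\text{for all }x .
\]
If $\zeta_B$ is not a multiple of $\mathbf 1$, restricting to $x\perp\zeta_B$
shows that $P=\alpha\mathbf 1+2\beta\zeta_B$ for some numbers $\alpha,\beta$.
In particular $P_1-P_2$ vanishes when $\zeta_1=\zeta_2\ne\zeta_3$. Hence
$\beta=(P_1-P_2)/\{2(\zeta_1-\zeta_2)\}$ is a linear form in $\zeta$. It is
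invariant under the permutations of $B$, and $P_i-2\beta\zeta_i$ does not
depend on $i\in B$.

Define the characters $\mu_i=e^{z_i-\beta(z)}$ for $i\in B$. By the product
rule, the bilinear form $\kappa=\nabla^2\mu_i/\mu_i$ does not depend on $i$ at
$a=0$. The same holds at every $a$, since each $A_z$ is affine and multiplies
each $\mu_i$ by a constant. By symmetry of third derivatives,
\[
\partial_{v'}\kappa(u,v)+\kappa(u,v)\,\partial_{v'}\log\mu_i
\]
is symmetric in $v$ and $v'$. Subtracting two such expressions shows that
$\kappa(u,\cdot)$ is a multiple of both $d(z_1-z_2)$ and $d(z_1-z_3)$. These
forms are linearly independent, so $\kappa=0$ and the $\mu_i$ are affine. This
is where three variables are needed.

\emph{Step 4: the contradiction.}
The $\mu_i$ are distinct and are permuted transitively, so none is constant.
They are thus among the $\nu_l$ of Lemma~\ref{lem:orthant}. The affine
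character $m_{12}$ is invariant under the transposition of $1$ and $2$, so it
is neither $\mu_1$ nor $\mu_2$. Take a ray $a(t)$, $t\ge1$, with $a(1)=0$, on
which $\mu_1=\mu_2=t$ and all other $\nu_l$ equal $1$. On it,
$m_{12}=\mu_3=1$ and $\delta_1=\delta_2=:\delta(t)$.

Put $x=\e_1-\e_2$ and $h(u)=q_x(0,uJ_{\{1,2\}})$. By \eqref{eq:equiv},
$q_x(a(t),uJ_{\{1,2\}})=\delta(t)h(u)$, and this is convex in $(t,u)$. Let
$u_n$ be the sequence of Step 1 for $B'=\{1,2\}$. For $1<t<t'$ and
$\epsilon=(t-1)/(t'-1)$,
\[
\delta(t)h(\epsilon u_n)\le(1-\epsilon)h(0)+\epsilon\,\delta(t')h(u_n).
\]
Letting $n\to\infty$ and then $t'\to\infty$ gives $\delta(t)\le1$. By
\eqref{eq:rankone}, however, $(w_1-w_3)^2=\delta(t)(1-1/t)^2$ is convex in $t$.
It is zero at $t=1$ and positive afterwards, so it is unbounded. This
contradiction proves the lower bound.

For $p=2$ the link \eqref{eq:biv} has all four properties, and for $p=1$ the
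link $\Omega=e^\theta$ has them.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:chol}]
Lemma~\ref{lem:pair} applies to every pair. Write $j\prec i$ if $f_i$ is the
constant entry for the pair $\{i,j\}$. We shall show that $\prec$ is a linear
order and that the link is the MCD in this order.

\emph{Step 1: one pair.}
Fix $j\prec i$. Set all dependence parameters to zero except $b=b_{ij}$, and
put
\[
\mu=m_{ij}\sqrt{\delta_i/\delta_j},\qquad
u=\frac b{m_{ij}}=\frac b\mu\sqrt{\delta_i/\delta_j},\qquad h(u)=f_j(u)-u^2 .
\]
By \eqref{eq:equiv},
\begin{equation}\label{eq:slice}
q_x=\delta_i\Big(x_i+\frac b\mu x_j\Big)^2+\delta_jh(u)x_j^2
+\sum_{l\ne i,j}\delta_lf_l(u)x_l^2,\qquad
0<h\le h\prod_{l\ne i,j}f_l\le1 .
\end{equation}
Take $x=\e_i-\e_j/t$, replace $b$ by $tb$, and let $t\to\infty$. The limit
$\delta_i(1-b/\mu)^2$ is convex in $(a,b)$. Its zero set, the graph of $\mu$,
is convex, so $\mu$ is affine. With $s=\mu^2/\delta_i$, the function $b^2/s$ is
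then convex, and $s=-\min_b(b^2/s-2b)$ is concave.

By (R), a positive concave function on $\Theta_0$ depends only on
$\nu_1,\ldots,\nu_r$ and is nondecreasing in each. So the character $s$ is a
monomial in the $\nu_l$ with nonnegative real exponents. Since $\mu$ is $1$ or
one of the $\nu_l$, the function $\delta_i$ is also a monomial.

\emph{Step 2: the scale parameters.}
At most one index has no predecessor. So at least $p-1$ of the $\delta_i$ are
monomials, and $r\ge p-1$. If $r=p$, the $\nu_l$ are coordinates and all the
$\delta_i$ are monomials.

If $r=p-1$, exactly one of them, say $\delta_o$, is not a monomial, and $o$ has
no predecessor. The affine functions of $a$ form a space of dimension $p+1$,
spanned by $\nu_0=1,\nu_1,\ldots,\nu_r$ and one generalized eigenfunction of
the $A_z$. The latter can be taken as $y=\psi(z)\nu_l$, with $\psi$ linear and
$0\le l\le r$. Then $(\nu,y)$ are coordinates, and after rescaling $y$, the
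function $\delta_o$ is $e^{y/\nu_l}$ times a monomial. Thus $\lambda(a,0)$ is
affine in $y$ with slope $1/\nu_l$. By (R) this slope cannot depend on $\nu$,
so $l=0$. We shall use that
\begin{equation}\label{eq:logconvex}
\text{if $e^yg$ is convex and $g>0$ does not depend on $y$, then $\log g$ is
convex,}
\end{equation}
which follows from $1+\log g=\min_y(e^yg-y)$. When $r=p$, references to $o$ and
$y$ below are to be ignored.

Let $\gamma_{il}$ be the exponent of $\nu_l$ in $\delta_i$. By
\eqref{eq:logconvex}, $\gamma_{ol}\le0$. A convex monomial has at most one
positive exponent, and if it has one, its total degree is at least $1$. Each of
the $r$ columns of $(\gamma_{il})$ is nonzero, because $\delta$ is one-to-one,
and has a nonnegative sum, because $\lambda$ is concave. So each column has a
positive entry, and there are only $r$ rows other than $o$. We may therefore
index the $\nu_l$ by the variables $l\ne o$ so that
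\[
\gamma_{il}\le0\ \ (i\ne l),\qquad
\gamma_{ii}\ge\gamma_i:=\sum_l\gamma_{il}\ge1\ \ (i\ne o).
\]
In Step 1, $\delta_i=\mu^2/s$ has a positive exponent on $\nu_i$. Hence
$\mu=\nu_i$.

\emph{Step 3: in \eqref{eq:slice}, $f_l\equiv1$ for $l\notin\{i,j,o\}$.}
Let $\nu_l=t$ vary, with the other $\nu$'s equal to $1$ and $y=0$. Fix $b$. By
(R) and comparison with $b=0$, the function $\lambda$ is nondecreasing in $t$,
and $\omega_{l'l'}$ is nonincreasing for $l'\notin\{i,j,l\}$. The function
$\delta_jh(u)$ equals $q_x$ for $x=\e_j-b\e_i$. It is therefore convex in $t$,
and it is at most $1$ for $t\ge1$, so it is nonincreasing. Since
\[
e^\lambda=\delta_i\cdot\delta_jh(u)\cdot\prod_{l'\ne i,j}\omega_{l'l'},
\]
the product $t^{\gamma_{il}}\omega_{ll}$ is nondecreasing. If $\gamma_{il}<0$,
this gives $\partial_t\omega_{ll}\ge\epsilon\,\omega_{ll}$ at $t=1$, with
$\epsilon=-\gamma_{il}$. If $\gamma_{il}=0$, then
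$\omega_{ll}=t^{\gamma_{ll}}f_l(bt^{-\gamma_{jl}/2})$, and the same inequality
holds with $\epsilon=\gamma_{ll}$.

Write $f=f_l(b)$ and $c=1/\gamma_{ll}$. The tangent plane of the convex
function $\omega_{ll}$ at $(1,b)$, evaluated at $(f^c,0)$, gives
\[
f\ge f+\epsilon f(f^c-1)-bf',\qquad\text{that is,}\qquad
b\,(f^{-c})'\le-c\epsilon(1-f^{-c}).
\]
If $f$ were not constant, it would tend to infinity with $b$. Integration would
then make $f^{-c}$ negative, which is impossible.

\emph{Step 4: $h\equiv1$.}
Put $\Phi=-\log h$. For suitable constants $c_l$,
\begin{equation}\label{eq:Phi}
\Phi(u)-\sum_lc_l\log\nu_l\quad\text{is convex in }(a,b).
\end{equation}
Indeed, if $o$ is absent or $o=j$, Step 3 shows that this function is
$-\lambda$ up to an affine term. Otherwise it is $\log\omega_{oo}-\lambda$, and
$\log\omega_{oo}$ is convex by \eqref{eq:logconvex}. In particular $\Phi$ is
even and convex, with $\Phi(0)=0$. Suppose that it is not identically zero, so
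that it grows at least linearly.

If $j=o$, then $\Phi(be^{-y/2})$ is convex in $(y,b)$ and constant on the line
$b=0$. By (R) it does not depend on $y$, a contradiction.

If $j\ne o$, set $y=0$ and all $\nu_l=t$. Then $u=bt^{-\alpha}$ with
$\alpha=1+(\gamma_j-\gamma_i)/2$. Suppose first that $\alpha<1$. On the
half-line $b=t$, the function $q_x$ with $x=\e_j-\e_i$ equals
$t^{\gamma_j}h(t^{1-\alpha})$. This is positive and convex, yet tends to zero
both as $t\to0$ and as $t\to\infty$, which is impossible.

Suppose next that $\alpha\ge1$. By \eqref{eq:Phi},
$\Phi(bt^{-\alpha})-c\log t$ is convex for a large enough $c>0$. For $b>0$ and
$t\le1$, its tangent plane at $(1,b)$, evaluated at $(t,0)$, gives
\[
-c\log t\ge\Phi(b)+(1-t)\{c+\alpha b\Phi'(b)\}-b\Phi'(b)
\ge\Phi(b)-tb\Phi'(b).
\]
Taking $t=e^{-\Phi(b)/(2c)}$ yields $b\,(e^{-\Phi/(2c)})'\le-\Phi/(4c)$.
Integration makes $e^{-\Phi/(2c)}$ negative, again a contradiction.

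Thus $h\equiv1$. By \eqref{eq:slice}, $f_l\equiv1$ for all $l\ne j$, and
$\det F\equiv1$.

\emph{Step 5: all pairs together.}
Set $a=0$ and let all of $b$ vary. By Step 4 and (R), $\det\Omega\equiv1$, and
$\omega_{jj}$ depends only on $b^{(j)}=(b_{ij})_{i\succ j}$. When $b^{(j)}$ is
fixed, convexity of $q_x$ for all $x=t\e_j+\e_l$ shows that $\omega_{jl}$ is
affine in the remaining parameters. When $b^{(l)}$ is fixed as well,
$\omega_{jl}$ is bounded and hence constant. So $\omega_{jl}$ depends only on
$b^{(j)}$ and $b^{(l)}$, and is affine in each. Sign changes and the
normalization of $d\Omega$ leave only
\[
\omega_{jl}=b_{jl}+\sum_{i\succ j,\ i\succ l}c_{ijl}\,b_{ij}b_{il}
\]
for some constants $c_{ijl}$.

Suppose that $1\prec2\prec3\prec1$, and let only $u=b_{12}$, $v=b_{23}$ and
$w=b_{13}$ be nonzero. Then
\[
\det\Omega=\det\begin{pmatrix}1+u^2&u&w\\u&1+v^2&v\\w&v&1+w^2\end{pmatrix},
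\]
which contains the term $2uvw$ and is not constant. So $\prec$ has no
$3$-cycle. Since every pair is comparable, it is a linear order.

For $l\prec j\prec i$, let only $u=b_{ij}$, $v=b_{il}$ and $w=b_{jl}$ be
nonzero. Then
\[
1=\det\Omega=\omega_{ll}-v^2-\{w+(c_{ijl}-1)uv\}^2 .
\]
As $\omega_{ll}$ does not depend on $u$, we get $c_{ijl}=1$. Letting only
$b^{(j)}$ be nonzero gives $\omega_{jj}=1+\|b^{(j)}\|^2$. Therefore
$\Omega(0,b)=T'T$, where $T$ is unit triangular with $T_{ij}=b_{ij}$ for
$j\prec i$. Now \eqref{eq:equiv} and $\mu=\nu_i$ give \eqref{eq:chol}. If $o$
is present, it is the first variable, and we rename $y$ as $\nu_1$. Property
(i) follows from Step 2, and (ii) from Step 1 and concavity of the link.

Conversely, under (ii) each term of \eqref{eq:chol} with $i\ge2$ is the square
of a linear function divided by a positive concave function, so it is convex.
Also $\lambda=\sum_i\log\delta_i$. By (i) and the MCD, the map is a bijection
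onto $\PD$. A diagonal $G$ acts by rescaling the coordinates, except that it
translates $\nu_1$ when $\nu_1$ ranges over $\R$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:links}]
For the shift link, $\log\det(H+\eta I)$ increases from $-\infty$ to $\infty$
over the range where $H+\eta I\succ0$, so the link is a bijection. The epigraph
of $\eta(H,t)$ is $\{H+\eta I\succ0,\ \log\det(H+\eta I)\ge t\}$, which is
convex. Hence $q_x=x'Hx+\eta\|x\|^2$ is convex, while $\lambda=t$. An
orthogonal $G$ acts by $(H,t)\mapsto(GHG',t)$.

For the averaged link, let $R=(r_{ij})$ be the correlation matrix, and let $B$
consist of $i$ and its predecessors. Row $i$ of $D_\pi^{-1}T_\pi$ is row $i$ of
$(R_{BB})^{-1}$, extended by zeros. A given set $B\ni i$ occurs with
probability $c_B=(|B|-1)!\,(p-|B|)!/p!$. Therefore
\[
\bar\phi_{ij}=-\sum_{B\ni i,j}c_B\{(R_{BB})^{-1}\}_{ij}
=-\frac12\frac{\partial\Psi}{\partial r_{ij}},\qquad
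\Psi(R)=\sum_{B\ne\emptyset}c_B\log\det R_{BB}.
\]
This is symmetric in $i$ and $j$. The function $\Psi$ is strictly concave on
the bounded convex set of nonsingular correlation matrices, and it tends to
$-\infty$ at the boundary. So $\Psi+2\sum_{i>j}g_{ij}r_{ij}$ has exactly one
critical point for each array $g$, and $R\mapsto\bar\phi$ is a bijection onto
$\R^{p(p-1)/2}$. A diagonal $G$ translates the log-variances and changes signs
of the $\bar\phi_{ij}$. A permutation permutes the parameters.

For the bivariate link, $a=\sqrt{\omega_{11}\omega_{22}}$ and $b=\omega_{12}$,
so the link is a bijection. The functions $ae^{\pm y/a}$ are convex, and
$\lambda=\log(a+b)+\log(a-b)$ is concave. The transposition sends $y$ to $-y$.
The matrix $\diag(g_1,g_2)$ acts by the linear map
\[
(a,y,b)\mapsto\big(|g_1g_2|a,\ |g_1g_2|(y+a\log|g_1/g_2|),\ g_1g_2b\big).
\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:mle}]
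For $S\succ0$ put $\ell_S(\theta)=\tr\{S\Omega(\theta)\}-\lambda(\theta)$. Its
sublevel sets are compact subsets of $\Theta$, which gives existence.

Suppose that the link is concave. If $\ell_S$ is affine on a segment, then so
are $\lambda$ and every $q_x$. Strict concavity of $\log\det$ then makes
$\Omega$ constant on the segment. Thus $\ell_S$ is strictly convex, and the
estimate is unique.

Conversely, suppose that the estimate is always unique. Fix $S\succ0$ and
$\theta\pm v\in\Theta$. Give each outer group $p$ observations with sample
covariance $S$. Give the middle group $Np$ observations with sample covariance
$S_0=\Omega(\theta)^{-1}$. The estimate minimizes
\[
\ell_S(\beta_0+\beta_1)+\ell_S(\beta_0-\beta_1)+N\ell_{S_0}(\beta_0).
\]
This is even in $\beta_1$, so the unique minimizer has $\beta_1=0$. Its
intercept $\theta_N$ satisfies $\Omega(\theta_N)^{-1}=(2S+NS_0)/(N+2)$, and so
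$\theta_N\to\theta$ as $N\to\infty$. Compare the minimum with the value at
$(\theta,v)$ and use $\ell_{S_0}(\theta_N)\ge\ell_{S_0}(\theta)$ to obtain
\[
2\ell_S(\theta_N)\le\ell_S(\theta+v)+\ell_S(\theta-v).
\]
In the limit, the continuous function $\ell_S$ is midpoint convex, and hence
convex. Letting $S\to xx'$ shows that the link is concave.
\end{proof}

\end{document}
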